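# Near-Optimal Regret Bounds for Multiclass Learning from Noisy Labels with Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$-class learning under class-conditional label noise when performance is a nonlinear function of the confusion matrix. For smooth monotonic convex measures, Zhang and Agarwal (2024) bound the regret by a class probability estimation error plus a sampling term. Their sampling term needs more than $n^8/\epsilon^2$ examples to fall below $\epsilon$. Under the same hypotheses, we give a single-pass algorithm that needs $\tilde O(\log n/\epsilon^2)$ examples. We then remove convexity and monotonicity: $\tilde O(\log^2 n/\epsilon^2)$ examples suffice for every smooth measure, and $O(n^2/\epsilon^2)$ suffice for every Lipschitz measure. Here $\tilde O$ hides only powers of $\log(1/\epsilon)$, and we prove that all three bounds are optimal up to these factors. The main tool is that the gradient of a smooth measure can be estimated long before the confusion matrix can.

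## 1 INTRODUCTION

Training labels are often corrupted. Classifiers are also often judged by *non-decomposable* measures, such as the H-mean or the $F_1$ score, which are nonlinear functions $\psi$ of the confusion matrix. Zhang and Agarwal (2024) addressed both difficulties together by correcting the algorithms of Narasimhan et al. (2015) for a noise matrix $T$.

Their main result (their Theorem 14) assumes that $\psi$ is $L$-Lipschitz, $\beta$-smooth, and monotonic convex over the feasible confusion matrices. With $n$ classes, $m$ examples and $K$ Frank-Wolfe steps, it bounds the regret, with probability $1-\delta$, by

$$
4L\|T^{-1}\|_1\varepsilon_{\rm CPE}+\frac{8\beta}{K+2}+c\beta\|T^{-1}\|_1\,n^3\sqrt{\frac{n^2\log n\log m+\log(n^2/\delta)}{m}}. \tag{1}
$$

Here $\varepsilon_{\rm CPE}$ is the error of a class probability estimator (CPE) for the noisy labels. We call the last summand the *sampling term*. For fixed $L$ and $\beta$, it is uninformative until $m$ exceeds $n^8$.

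Some polynomial dependence on $n$ may seem inevitable, since estimating a single confusion matrix in entrywise $\ell_1$ distance can take order $n^2$ examples. We show that the correct dependence is logarithmic. Table 1 summarizes the results.

**Table 1: Examples Needed for a Sampling Term of Size $\epsilon$** ($L=\beta=1$, constant $\delta$; $\tilde O$ hides only powers of $\log(1/\epsilon)$)

| Performance measures | Bound (1) | This work | Lower bound (this work) |
|---|---|---|---|
| Smooth, convex over the feasible set | $\gtrsim\Vert T^{-1}\Vert_1^2\,n^8\log n/\epsilon^2$ | $\tilde O(\log n/\epsilon^2)$ | $\Omega(\log n/\epsilon^2)$ |
| Smooth | not covered | $\tilde O(\log^2 n/\epsilon^2)$ | $\Omega(\log^2 n/\epsilon^2)$ |
| Lipschitz | not covered | $O(n^2/\epsilon^2)$ | $\Omega(n^2/\epsilon^2)$ |

Our contributions are as follows.

- **Algorithms:** We give an efficient exponential weights algorithm for the convex case. For general measures we give a target matching algorithm, which involves one non-convex minimization and is not claimed to be efficient.
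- **Regret bounds:** We prove the upper bounds in Table 1 with high probability, for known or estimated $T$. The factor $n^2$ in the earlier cost of estimating $T$ also disappears. Bounds for Micro and Macro $F_1$ follow.
- **Optimality:** We prove the lower bounds in Table 1. They hold for monotonic measures, for every $T$, and even for learners that know the class probabilities.

### 1.1 Related Work

**Batch algorithms for non-decomposable measures.** Narasimhan et al. (2015, 2024) treat convex and ratio-of-linear measures with clean labels. Ramaswamy et al. (2015) prove consistency of a brute-force method for general monotonic measures under a continuity assumption on the distribution, with rates under a convexity-like condition. Chzhen (2020) and Della Vecchia (2026) post-process a CPE with unlabeled data for binary ratio-of-linear measures. Correcting label noise through $T^{-1}$ is standard (Natarajan et al., 2013; Patrini et al., 2017).

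**Online algorithms for non-decomposable measures.** The strongest related bounds we know are those of Kotłowski et al. (2024, 2026), for clean labels. They obtain expected population regret of order $m^{-1/2}$ plus a CPE term, with no explicit dependence on $n$. They require Euclidean smoothness and convexity over *all* confusion matrices. Bound (1) assumes convexity only over the feasible set, where the class priors are fixed, as is natural for measures built from per-class recalls. Under the hypotheses of (1), our Theorem 10 rules out a bound free of $n$. For ratio-of-linear measures, Kotłowski et al. (2026) prove the optimal rate $m^{-1/2}$, with a square-root dependence on the CPE error.

**Sampling dense constraint satisfaction problems.** Quadratic measures are related to dense constraint satisfaction problems, whose optimal value can be estimated from a sample of the variables (Alon et al., 2003; Aaronson et al., 2014). The optimal sample size $\epsilon^{-2}$ was recently established for Max-Cut (Bender and Krauthgamer, 2026) and for fixed arity and alphabet (Bei and Wu, 2026). Our measures need not be polynomials, and we must output a rule for unseen instances. Our comparison of sampled and population problems by duality is in the spirit of Alon et al. (2003).

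**Techniques.** Algorithm 1 combines exponential weights with randomized multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015). Levy et al. (2020) and Ganesh and Aggarwal (2026), among others, use such estimators for biased gradients. We treat a known linear term as in Xiao (2010). The analysis of Algorithm 2 uses Maurey's empirical method (Pisier, 1981), Dudley's chaining, and the forward and reverse martingale argument of Aden-Ali et al. (2023).

### 1.2 Organization and Notation

**Organization.** Section 2 gives the setting. Sections 3 and 4 present the algorithms, Section 5 their regret bounds, and Section 6 the lower bounds. Section 7 concludes. Proofs are in Appendix A.

**Notation.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$, let $\Delta_n$ be the probability simplex, and let $e_i$ be the standard basis vectors. For matrices, $|A|_1$ and $|A|_\infty$ are the entrywise norms and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The induced 1-norm is $\|A\|_1$, so that $|AB|_1\le\|A\|_1|B|_1$. Let $\mathcal S$ be the set of nonnegative $n\times n$ matrices whose entries sum to one. The sub-Gaussian norm is $\|\xi\|_{\rm sg}=\inf\{s>0:\mathbf E e^{\xi^2/s^2}\le2\}$. The letter $c$ denotes positive absolute constants that may change between occurrences.

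## 2 PRELIMINARIES AND BACKGROUND

**Noisy labels.** The clean distribution $D$ on $\mathcal X\times[n]$ has marginal $\mu$ and class probabilities $\eta:\mathcal X\to\Delta_n$. The noisy label satisfies $\mathbf P(\tilde Y=i\mid Y=j,X)=T_{ij}$, where $T$ is column stochastic and invertible. The learner receives $m$ independent copies of $(X,\tilde Y)$, split into halves $\tilde S_1$ and $\tilde S_2$. For simplicity, $m$ is a multiple of 4.

**Performance measures.** A randomized classifier $h:\mathcal X\to\Delta_n$ has confusion matrix $C^D[h]=\mathbf E[\eta(X)h(X)^\top]\in\mathcal S$. These matrices form the convex *feasible set* $\mathcal C_D$. For $\psi:\mathbb R^{n\times n}\to\mathbb R$, let

$$\operatorname{regret}_D^\psi[h]=\psi(C^D[h])-\inf_{C\in\mathcal C_D}\psi(C).$$

**Definition 1 (Regularity).** The measure $\psi$ is

- *$L$-Lipschitz* if $|\psi(C)-\psi(C')|\le L|C-C'|_1$ for all $C,C'\in\mathcal S$;
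- *$\beta$-smooth*, for $\beta>0$, if $|\nabla\psi(C)-\nabla\psi(C')|_\infty\le\beta|C-C'|_1$ for all $C,C'$;
- *monotonic* if, at confusion matrices, it is strictly decreasing in the diagonal entries and non-decreasing in the others.

The constants $L$ and $\beta$ of a particular measure may depend on $n$. All our comparisons with (1) are at equal $L$ and $\beta$.

**Noise-corrected class probabilities.** Let $\check\eta:\mathcal X\to\Delta_n$ be a CPE for the noisy labels, learned from $\tilde S_1$. Let $\hat T$ be an invertible column stochastic estimate of $T$, with $\hat T=T$ if $T$ is known. We assume that the pair $(\check\eta,\hat T)$ is independent of $\tilde S_2$. Define

$$
\varepsilon_{\rm CPE}=\mathbf E_X\|\check\eta(X)-T\eta(X)\|_1,\qquad \varepsilon_T=\|\hat T^{-1}-T^{-1}\|_1,\qquad \mathcal E=\|T^{-1}\|_1\varepsilon_{\rm CPE}+\varepsilon_T .
$$

Let $\hat\eta(x)$ be the positive part of $\hat T^{-1}\check\eta(x)$, normalized to sum to one. Let $\hat D$ be the distribution with marginal $\mu$ and class probabilities $\hat\eta$.

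**Lemma 2.** *For every classifier $h$, $\;|C^{\hat D}[h]-C^D[h]|_1\le\mathcal E$.*

## 3 CONVEX PERFORMANCE MEASURES

An average $\bar Z_k=\frac1k\sum_{i\le k}Z_i$ of single-example confusion matrices can be at $\ell_1$ distance nearly 2 from its mean when $k\ll n^2$. The gradient evaluated at $\bar Z_k$ is nevertheless accurate.

**Proposition 3 (Gradients at empirical means).** *Let $\psi$ be $\beta$-smooth, and let $Z_1,Z_2,\dots$ be i.i.d. matrices with mean $C$ and $|Z_i|_1\le\kappa$. Every entry $\xi$ of $\nabla\psi(\bar Z_k)-\nabla\psi(C)$ satisfies*

$$|\mathbf E\xi|\le 4\beta\kappa/\sqrt k,\qquad \|\xi\|_{\rm sg}\le c\beta\kappa/\sqrt k .$$

This is false for general Lipschitz functions of $\bar Z_k$, as $|\bar Z_k-C|_1$ shows. The proof uses that each entry is a derivative of a function that is smooth in every direction.

**Multilevel gradient estimates.** A bias of order $k^{-1/2}$ still calls for large batches. To avoid paying for one in every round, we use the differences

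$$
\Gamma_0=\nabla\psi(Z_1)-\nabla\psi(0),\qquad \Gamma_j=\nabla\psi(\bar Z_{2^j})-\nabla\psi(\bar Z_{2^{j-1}})\quad(j\ge1). \tag{2}
$$

Proposition 3, the triangle inequality and telescoping give, for all entries $(a,b)$ and all $j,J\ge0$,

$$
\|(\Gamma_j)_{ab}\|_{\rm sg}\le c\beta\kappa2^{-j/2},\qquad \Big|\nabla\psi(0)+\sum_{j=0}^J\mathbf E\Gamma_j-\nabla\psi(C)\Big|_\infty\le4\beta\kappa2^{-J/2}. \tag{3}
$$

**Noise correction.** For a classifier $h$ and a noisy example $(x,\tilde y)$, we take $Z=u(x,\tilde y)h(x)^\top$. There are two choices of $u$, which parallel the label-adaptive and label-oblivious updates of Kotłowski et al. (2026).

- *Label mode:* $u=\hat T^{-1}e_{\tilde y}$. Set $\kappa=\|\hat T^{-1}\|_1$ and $\zeta=\varepsilon_T$.
- *CPE mode:* $u=\hat\eta(x)$. Set $\kappa=1$ and $\zeta=\mathcal E$.

**Algorithm 1: Noise-Corrected Exponential Weights**

1. **Input:** $\psi$, $\beta$, $\delta$, $\hat\eta$, $\hat T$, $\tilde S_2$, and a mode.
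2. **Parameters:** $w=\log(4n/\delta)$, $J=\lfloor\log_2\frac{m}{4w}\rfloor$, $K=\lfloor\frac{m}{8(J+1)}\rfloor$, $\lambda=\frac{2^{-J/2}}{\beta\kappa}$. Let $p_j=2^{-j-1}$ for $0\le j<J$ and $p_J=2^{-J}$.
3. For $t=1,\dots,K$:
   - Let $h^t(x)=\operatorname{softmax}\big(-\lambda\,(t\nabla\psi(0)+\sum_{s<t}V^s)^\top\hat\eta(x)\big)$.
   - Draw a level $j_t\sim p$. Read $2^{j_t}$ unused examples from $\tilde S_2$, and form $Z_i=u(x_i,\tilde y_i)h^t(x_i)^\top$ for each.
   - Compute $\Gamma_{j_t}$ by (2), and set $V^t=\Gamma_{j_t}/p_{j_t}$.
4. **Output:** $\bar h=\frac1K\sum_{t}h^t$, or an arbitrary classifier if $\tilde S_2$ runs out.

Given $\hat T^{-1}$, the algorithm uses $O(mn^2)$ arithmetic operations and $O(m)$ evaluations of $\check\eta$ and $\nabla\psi$.

## 4 GENERAL PERFORMANCE MEASURES

Without convexity, gradient steps may stop at a local minimum. We instead choose a target confusion matrix by global minimization on a sample, and then build a classifier that matches it. The match is needed only in the directions to which $\psi$ is sensitive.

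**Definition 4 (Slope set).** For a nonempty compact convex $\mathcal G\subset\mathbb R^{n\times n}$, let $\sigma_{\mathcal G}(U)=\max_{G\in\mathcal G}\langle G,U\rangle$. We call $\mathcal G$ a *slope set* for $\psi$ if

$$\psi(C)-\psi(C')\le\sigma_{\mathcal G}(C-C')\quad\text{for all }C,C'\in\mathcal S.$$

We write $N(\mathcal G,u)$ for the least size of a $u$-net contained in $\mathcal G$. Nets and diameters refer to $|\cdot|_\infty$.

The cube $[-L,L]^{n\times n}$ is a slope set for every $L$-Lipschitz measure. For smooth $\psi$, the mean value theorem shows that

$$\mathcal G_\psi=\operatorname{conv}\{\nabla\psi(C):C\in\mathcal S\}$$

is a slope set. It may have dimension $n^2$, but its entropy is always small.

**Proposition 5 (Entropy of gradients).** *If $\psi$ is $\beta$-smooth, then $\mathcal G_\psi$ has diameter at most $2\beta$, and for $0<u\le2\beta$,*

$$\log N(\mathcal G_\psi,u)\le c\,(\beta/u)^2\log^2(4\beta/u)\,\log^2n .$$

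For a probability measure $\rho$ on $\mathcal X$, let $\mathcal C(\rho)=\{\int\hat\eta\,h^\top d\rho\;:\;h:\mathcal X\to\Delta_n\}$.

**Algorithm 2: Noise-Corrected Target Matching**

1. **Input:** $\psi$, a slope set $\mathcal G$, $\hat\eta$, and the instances of $\tilde S_2$.
2. Split the instances into two groups of size $k=m/4$. Let $\nu$ be the empirical measure of the first group, and let $x_1,\dots,x_k$ be the second.
3. Choose a target $C^\dagger\in\operatorname{argmin}_{C\in\mathcal C(\nu)}\psi(C)$.
4. For a list of instances $z=(z_1,\dots,z_t)$, let $(a_1(z),\dots,a_t(z))\in(\Delta_n)^t$ be the minimizer of least Euclidean norm of the convex function
$$\sigma_{\mathcal G}\Big(\frac1t\sum_{s\le t}\hat\eta(z_s)a_s^\top-C^\dagger\Big).$$
5. **Output:** $\bar g=\frac1k\sum_{t\le k}g^t$, where $g^t(x)=a_t(x_1,\dots,x_{t-1},x)$.

## 5 CONSISTENCY AND REGRET BOUNDS

Our first theorem has the hypotheses of (1), without monotonicity.

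**Theorem 6 ($\psi$-regret bound for Algorithm 1).** *Let $\psi$ be $L$-Lipschitz, $\beta$-smooth, and convex over $\mathcal C_D$. Let $\delta\in(0,1]$, $w=\log(4n/\delta)$ and $m\ge4w$. With probability at least $1-\delta$,*

$$
\operatorname{regret}_D^\psi[\bar h]\le2L\mathcal E+2\beta\zeta+c\beta\kappa\,\log\Big(\frac mw\Big)\sqrt{\frac wm},
$$

*where $(\kappa,\zeta)=(\|\hat T^{-1}\|_1,\varepsilon_T)$ in label mode and $(\kappa,\zeta)=(1,\mathcal E)$ in CPE mode.*

With known $T$, label mode gives

$$2L\|T^{-1}\|_1\varepsilon_{\rm CPE}+c\beta\|T^{-1}\|_1\log(m/w)\sqrt{\log(4n/\delta)/m}.$$

Compared with (1) at constant $\delta$, this saves a factor $n^4$ in the sampling term and loses at most $\sqrt{\log m}$. CPE mode also removes the noise matrix from the sampling term. Its CPE coefficient is $2(L+\beta)$, which is at most the $4L$ of (1) when $\beta\le L$.

**Theorem 7 ($\psi$-regret bound for Algorithm 2).** *Let $\psi$ be $L$-Lipschitz, with a slope set $\mathcal G$ of diameter at most $R$. Let $\alpha\in[0,R]$ and $\delta\in(0,1]$. With probability at least $1-\delta$,*

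$$
\operatorname{regret}_D^\psi[\bar g]\le2L\mathcal E+c\left(\alpha+\frac1{\sqrt m}\int_\alpha^R\sqrt{\log N(\mathcal G,u)}\,du+R\sqrt{\frac{\log(e/\delta)}m}\right).
$$

Combining this with Proposition 5 removes convexity from (1).

**Theorem 8 (Arbitrary smooth measures).** *Let $\psi$ be $L$-Lipschitz and $\beta$-smooth, and run Algorithm 2 with $\mathcal G_\psi$. Let $\Lambda=\log(2+\min\{n,\sqrt m/\log n\})$. With probability at least $1-\delta$,*

$$
\operatorname{regret}_D^\psi[\bar g]\le2L\|T^{-1}\|_1\varepsilon_{\rm CPE}+2L\varepsilon_T+c\beta\,\frac{\Lambda^2\log n+\sqrt{\log(1/\delta)}}{\sqrt m}.
$$

With known $T$, this is at most (1) for all parameter values, up to the absolute constant. With estimated $T$, the cost $2L\varepsilon_T$ replaces the $(4L+4\beta n^2)\varepsilon_T$ of Zhang and Agarwal (2024, Theorem 16).

**Corollary 9 (Further measures).** *In each case below, Algorithm 2 gives the stated regret bound with probability at least $1-\delta$. In (b) and (c) it is run on a truncation of $\psi$ that agrees with $\psi$ on $\mathcal C_D$.*

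*(a) If $\psi$ is $L$-Lipschitz, the regret is at most $2L\mathcal E+cL\sqrt{(n^2+\log(1/\delta))/m}$.*

*(b) Let $\psi(C)=\langle A,C\rangle/\langle B,C\rangle$, with $\psi\in[0,1]$ and $\langle B,C\rangle\ge b$ on $\mathcal C_D$ for a known $b>0$. Put $\tau=(|A|_\infty+|B|_\infty)/b$. The regret is at most $2\tau\mathcal E+c\tau\sqrt{\log(e/\delta)/m}$.*

*(c) Let $\psi(C)=1-\frac1n\sum_i\frac{2C_{ii}}{\sum_j(C_{ij}+C_{ji})}$ be the Macro $F_1$ loss, and let all class priors be at least a known $b>0$. The regret is at most $\frac{1}{nb}\big(8\mathcal E+c\sqrt{(n+\log(1/\delta))/m}\big)$.*

Part (b) includes Micro $F_1$. It removes both $n$ and $\|T^{-1}\|_1$ from the sampling term of Zhang and Agarwal (2024, Theorem 15), and it stays linear in the CPE error. All of these bounds give consistency when $\mathcal E\to0$ in probability.

## 6 LOWER BOUNDS

To isolate the sampling term, we give the learner the true $\eta$ and $T$. This corresponds to $\mathcal E=0$.

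**Theorem 10 (Optimality of the sampling terms).** *Let $n\ge21$, $m\ge1$ and $\beta,L>0$, and let $T$ be any noise matrix. In each case below there are a finite $\mathcal X$, a class probability function $\eta$, and a monotonic measure $\psi$ with the following property. For every learner, even one that knows $\eta$ and $T$, there is a marginal $\mu$ under which, with probability at least $1/7$, its regret is at least*

*(a) $c\beta\min\{1,\sqrt{(\log n)/m}\}$, where $\psi$ is $\beta$-smooth, $\beta$-Lipschitz, and affine on $\mathcal C_D$;*

*(b) $c\beta\min\{1,(\log n)/\sqrt m\}$, where $\psi$ is $\beta$-smooth and $\beta$-Lipschitz;*

*(c) $cL\min\{1,n/\sqrt m\}$, where $\psi$ is $L$-Lipschitz.*

Parts (a) and (b) apply to the classes in Theorems 6 and 8 whenever $L\ge\beta$. Thus, at fixed accuracy, dropping convexity multiplies the sample complexity by order $\log n$. Dropping smoothness as well raises it to order $n^2$.

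For completeness, a routine argument shows that the CPE term also has the right order, for every noise matrix.

**Proposition 11 (Optimality of the CPE term).** *For all $T$, $m$, $L$ and $\epsilon>0$, there are a linear $L$-Lipschitz measure and a fixed CPE $\check\eta$ such that every learner has expected regret at least $\frac L{16}\min\{1,\|T^{-1}\|_1\epsilon\}$ on some distribution with $\varepsilon_{\rm CPE}\le\epsilon$.*

## 7 CONCLUSION

Beyond the cost of estimating class probabilities, the sample complexity grows with the number of classes as $\log n$ for smooth measures that are convex over the feasible set. It grows as $\log^2n$ for general smooth measures, and as $n^2$ for Lipschitz measures. We do not know whether the powers of $\log(1/\epsilon)$ in the first two cases are necessary. We have also not determined the optimal joint dependence on $L$ and $\beta$ when $\beta\gg L$.

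## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- X. Bei, W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- E. Chzhen. Optimal rates for nonparametric F-score binary classification via post-processing. *Mathematical Methods of Statistics*, 2020.
- A. Della Vecchia. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340, 2026.
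- S. Ganesh, V. Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, K. Dembczyński. A general online algorithm for optimizing complex performance metrics. *ICML*, 2024.
- W. Kotłowski, M. Wydmuch, K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.
- D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. *ICML*, 2015.
- H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli, S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 2024.
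- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NIPS*, 2013.
- G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- H. Ramaswamy, H. Narasimhan, S. Agarwal. Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287, 2015.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- M. Zhang, S. Agarwal. Multiclass learning from noisy labels for non-decomposable performance measures. *AISTATS*, 2024. arXiv:2402.01055.

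## A Proofs

In Sections A.1–A.3 we condition on $(\check\eta,\hat T)$. Minimizers are chosen measurably. We use the following standard facts (see Vershynin, 2018, for sub-Gaussian norms).

- **(F1)** For independent $\xi_i$, $\;\|\sum_i(\xi_i-\mathbf E\xi_i)\|_{\rm sg}^2\le c\sum_i\|\xi_i\|_{\rm sg}^2$.
- **(F2)** If $\|\xi_i\|_{\rm sg}\le s$ for $i\le N$, then $\|\max_i|\xi_i|\|_{L_q}\le cs(\sqrt{\log N}+\sqrt q)$ for $q\ge1$.
- **(F3)** A sum of $k$ martingale differences bounded by $s$ has sub-Gaussian norm at most $cs\sqrt k$ (Azuma). So does a centered function of $k$ independent variables that changes by at most $s$ when one variable changes (McDiarmid).

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 2.** Fix $x$, and write $v=\hat T^{-1}\check\eta(x)=v_+-v_-$ and $s=\|v_-\|_1$. The entries of $v$ sum to one, so $\|v_+\|_1=1+s$ and $\|\hat\eta-v_+\|_1=s$. Since $\eta\ge0$, we have $\|v_+-\eta\|_1=\|v-\eta\|_1-s$. Hence

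$$\|\hat\eta-\eta\|_1\le\|v-\eta\|_1\le\|T^{-1}\|_1\|\check\eta-T\eta\|_1+\varepsilon_T .$$

Now use $|(\hat\eta-\eta)h^\top|_1=\|\hat\eta-\eta\|_1$ and integrate over $x$. ∎

**Proof of Proposition 3.** Smoothness gives

$$|\psi(W+U)-\psi(W)-\langle\nabla\psi(W),U\rangle|\le\tfrac\beta2|U|_1^2. \tag{4}$$

Fix $W$, and pass from $W+C$ to $W+\bar Z_k$ by adding the matrices $(Z_i-C)/k$ one at a time. Each has mean zero, has norm at most $2\kappa/k$, and is independent of the earlier ones. The linear terms in (4) therefore vanish in expectation, and

$$|\mathbf E\psi(W+\bar Z_k)-\psi(W+C)|\le2\beta\kappa^2/k. \tag{5}$$

Let $\xi$ be the $(a,b)$ entry and let $t>0$. By (4), the quotient $(\psi(U+te_ae_b^\top)-\psi(U))/t$ is within $\beta t/2$ of $\partial_{ab}\psi(U)$ for every $U$. Apply this at $U=\bar Z_k$ and $U=C$, and use (5) with $W=te_ae_b^\top$ and $W=0$. This gives

$$|\mathbf E\xi|\le\beta t+\frac{4\beta\kappa^2}{kt}.$$

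Taking $t=2\kappa/\sqrt k$ proves the first claim. Changing one $Z_i$ changes $\xi$ by at most $2\beta\kappa/k$. So $\|\xi-\mathbf E\xi\|_{\rm sg}\le c\beta\kappa/\sqrt k$ by (F3), and the second claim follows. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 5.** The diameter bound holds because $|C-C'|_1\le2$ on $\mathcal S$.

Fix an integer $J\ge0$ and $G\in\mathcal G_\psi$. Write $G=\mathbf E\nabla\psi(C)$ for a finitely supported random $C\in\mathcal S$. Given $C$, let $Z_1,Z_2,\dots$ be i.i.d., equal to $e_ae_b^\top$ with probability $C_{ab}$, and define $\Gamma_j$ by (2). Conditionally on $C$, (3) holds with $\kappa=1$. Averaging over $C$, it also holds unconditionally with $G$ in place of $\nabla\psi(C)$. Moreover, $\Gamma_j$ takes values in a set of size at most $(n^2)^{2^j}$ that does not depend on $G$.

Let $r=\lceil(J+1)\log n\rceil$ and $r_j=r2^{J-j}$. Take mutually independent copies $\Gamma_{j,l}$ of $\Gamma_j$, each with its own draw of $C$, and set

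$$\tilde G=\nabla\psi(0)+\sum_{j=0}^J\frac1{r_j}\sum_{l=1}^{r_j}\Gamma_{j,l}.$$

By (3), $|\mathbf E\tilde G-G|_\infty\le4\beta2^{-J/2}$. By (3) and (F1), each entry of $\tilde G-\mathbf E\tilde G$ has squared sub-Gaussian norm at most

$$c\sum_{j=0}^J\frac{\beta^22^{-j}}{r_j}=\frac{c\beta^2(J+1)}{r2^J}\le\frac{c\beta^22^{-J}}{\log n}.$$

Applying (F2) to the $n^2$ entries gives $\mathbf E|\tilde G-G|_\infty\le c_0\beta2^{-J/2}$ for an absolute constant $c_0$. So some realization of $\tilde G$ is within this distance of $G$.

All realizations, for all $G$, lie in one set whose log-cardinality is at most

$$\sum_{j=0}^J2r_j2^j\log n\le c(J+1)^22^J\log^2n .$$

Moving the centers into $\mathcal G_\psi$ at most doubles the radius. Choose the least $J\ge0$ with $2c_0\beta2^{-J/2}\le u$. Then $2^J\le c(\beta/u)^2$ and $J+1\le c\log(4\beta/u)$, which proves the claim. ∎

### A.3 Proofs for Section 5

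**Proof of Theorem 6.** Since $w>2$, we have $m\ge4w2^J\ge8(J+1)$. Hence

$$K\ge\frac m{16(J+1)},\qquad \frac{4w}m\le2^{-J}\le\frac{8w}m,\qquad J+1\le c\log\frac mw. \tag{6}$$

We analyze the algorithm on an infinite i.i.d. extension of $\tilde S_2$. Let $\mathbf E_t$ denote expectation given the rounds before $t$.

*Step 1: the sample suffices.* We have $\mathbf E2^{j_t}\le J+1$, and $e^s\le1+2s$ on $[0,1]$. Therefore

$$\mathbf E\exp\Big(2^{-J}\sum_t2^{j_t}\Big)\le\exp\big(2K(J+1)2^{-J}\big)\le\exp(m2^{-J}/4).$$

By Markov's inequality, more than $m/2$ examples are read with probability at most $\exp(-m2^{-J}/4)\le e^{-w}\le\delta/2$.

*Step 2: bias and exponential moments.* In both modes, $|Z_i|_1\le\kappa$ and $|\mathbf E_tZ_i-C^D[h^t]|_1\le\zeta$. In CPE mode the second bound is Lemma 2. In label mode the difference is $(\hat T^{-1}-T^{-1})TC^D[h^t]$, and $|TC^D[h^t]|_1=1$. Put $G^t=\nabla\psi(0)+\mathbf E_tV^t$. By (3) and smoothness,

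$$|G^t-\nabla\psi(C^D[h^t])|_\infty\le\omega:=\beta\zeta+4\beta\kappa2^{-J/2}. \tag{7}$$

If $\|\xi\|_{\rm sg}$ is bounded by an absolute constant, then $\mathbf Ee^\xi\le1+\mathbf E\xi+c\|\xi\|_{\rm sg}^2$. This follows from $e^s\le1+s+s^2e^{|s|}$ and the Cauchy–Schwarz inequality. By (3), each entry of $\pm\lambda\Gamma_j/p_j$ has sub-Gaussian norm at most $c\lambda\beta\kappa2^{j/2}\le c$. Average over the level and use $p_j2^j\le1$. We find that every entry $\xi$ of $V^t$ satisfies

$$\mathbf E_te^{\pm\lambda\xi}\le1\pm\lambda\mathbf E_t\xi+\lambda^2v,\qquad v:=c\beta^2\kappa^2(J+1). \tag{8}$$

By convexity of the exponential, (8) also holds for any fixed convex combination of entries.

*Step 3: reduction to linear losses.* Fix a classifier $h$ with regret at most $\beta/\sqrt m$. For $C\in\mathcal S$ and any $U$ whose entries sum to zero, $|\langle\nabla\psi(C),U\rangle|\le L|U|_1$. This follows from the Lipschitz condition in the relative interior of $\mathcal S$, and by continuity elsewhere. Using convexity over $\mathcal C_D$, then Lemma 2, then (7), we get

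$$
\begin{aligned}
\psi(C^D[\bar h])-\psi(C^D[h])&\le\frac1K\sum_t\langle\nabla\psi(C^D[h^t]),C^D[h^t]-C^D[h]\rangle\\
&\le2L\mathcal E+\frac1K\sum_t\langle\nabla\psi(C^D[h^t]),C^{\hat D}[h^t]-C^{\hat D}[h]\rangle\\
&\le2L\mathcal E+2\omega+\frac1K\int r\,d\mu,
\end{aligned} \tag{9}
$$

where $r(x)=\sum_t\hat\eta(x)^\top G^t(h^t(x)-h(x))$.

*Step 4: exponential weights at one instance.* Fix $x$ and suppress it. Let $\ell^0=\nabla\psi(0)^\top\hat\eta$, $\ell^t=(V^t)^\top\hat\eta$ and $\bar\ell^t=\mathbf E_t\ell^t$. Then $r=\sum_t\langle h^t-h,\ell^0+\bar\ell^t\rangle$. Define

$$W_t=\sum_y\exp\Big(-\lambda\Big(t\ell_y^0+\sum_{s=1}^t\ell^s_y\Big)\Big),\qquad W_t'=\sum_y\exp\Big(-\lambda\Big(t\ell^0_y+\sum_{s=1}^{t-1}\ell^s_y\Big)\Big).$$

We have $W_0=n$, and

$$\frac{W_t}{W_t'}=\sum_yh^t_ye^{-\lambda\ell_y^t},\qquad \frac{W_{t-1}}{W_t'}=\sum_yh^t_ye^{\lambda\ell^0_y}\ge e^{\lambda\langle h^t,\ell^0\rangle}.$$

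So (8) gives $\mathbf E_t[W_t/W_{t-1}]\le\exp(-\lambda\langle h^t,\ell^0+\bar\ell^t\rangle+\lambda^2v)$. It also gives $\mathbf E_te^{\lambda\langle h,\ell^t-\bar\ell^t\rangle}\le e^{\lambda^2v}$. By iterated conditioning, both of the variables

$$A=\frac{W_K}n\exp\Big(\lambda\sum_t\langle h^t,\ell^0+\bar\ell^t\rangle-K\lambda^2v\Big),\qquad B=\exp\Big(\lambda\sum_t\langle h,\ell^t-\bar\ell^t\rangle-K\lambda^2v\Big)$$

have expectation at most 1. Since $W_K\ge\exp(-\lambda\sum_t\langle h,\ell^0+\ell^t\rangle)$, we have $AB\ge n^{-1}e^{\lambda r-2K\lambda^2v}$. Cauchy–Schwarz gives $\mathbf E\sqrt{AB}\le1$, and hence

$$\mathbf Ee^{\lambda r(x)/2}\le\sqrt n\,e^{K\lambda^2v}.$$

*Step 5: conclusion.* By Jensen's inequality, the last bound also holds with $\int r\,d\mu$ in place of $r(x)$. So with probability at least $1-\delta/2$,

$$\frac1K\int r\,d\mu\le\frac{2w}{\lambda K}+2\lambda v\le c\beta\kappa(J+1)\sqrt{\frac wm},$$

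where we used (6). Substitute this into (9), bound $\omega$ and $J+1$ by (6), and take a union bound with Step 1. The regret of $h$ is absorbed in the constant, since $\kappa\ge1$. ∎

For Theorem 7 we need the following form of Dudley's inequality.

**Lemma 12 (Chaining).** *Let $\mathcal G$ be compact with diameter at most $R$, and let $G_0\in\mathcal G$. For $G\in\mathcal G$, let $y_1(G),\dots,y_t(G)$ be martingale differences for a common filtration, with $|y_s(G_0)|\le2R$ and $|y_s(G)-y_s(G')|\le2|G-G'|_\infty$. Put $I(\alpha)=\int_\alpha^R\sqrt{\log N(\mathcal G,u)}\,du$. For $q\ge1$ and $\alpha\in[0,R]$,*

$$\Big\|\sup_{G\in\mathcal G}\Big|\frac1t\sum_{s\le t}y_s(G)\Big|\Big\|_{L_q}\le c\Big(\alpha+\frac{I(\alpha)+R\sqrt q}{\sqrt t}\Big).$$

**Proof of Lemma 12.** Assume $\alpha>0$; the case $\alpha=0$ follows by taking a limit. Let $u_l=R2^{-l}$, and let $l^*$ be the least $l\ge0$ with $u_l\le4\alpha$. Approximate each $G$ by its nearest points in minimal $u_l$-nets for $l\le l^*$, using $\{G_0\}$ at level 0.

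The final approximation error contributes at most $8\alpha$. By (F3), the value at $G_0$ contributes at most $cR\sqrt{q/t}$. Between levels $l-1$ and $l$ there are at most $N(\mathcal G,u_l)^2$ increments, each of sub-Gaussian norm at most $cu_l/\sqrt t$. By (F2), they contribute at most $cu_l(\sqrt{\log N(\mathcal G,u_l)}+\sqrt q)/\sqrt t$. Finally, $u_l/2>\alpha$ for $1\le l\le l^*$, so $\sum_{l=1}^{l^*}u_l\sqrt{\log N(\mathcal G,u_l)}\le2I(\alpha)$. ∎

**Proof of Theorem 7.** Write $\rho f=\int f\,d\rho$. Fix $G_0\in\mathcal G$, and define

$$\phi_G(x)=\min_y(G^\top\hat\eta(x))_y,\qquad\phi_0=\phi_{G_0},\qquad d(\rho)=\sup_{G\in\mathcal G}|(\rho-\mu)(\phi_G-\phi_0)| .$$

*Step 1: duality.* Minimizing pointwise shows that $\min_{C\in\mathcal C(\rho)}\langle G,C\rangle=\rho\phi_G$. Let $\rho$ be finitely supported, so that $\mathcal C(\rho)$ is compact and convex. For any probability measure $\rho'$ and any $C'\in\mathcal C(\rho')$, the minimax theorem gives

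$$
\begin{aligned}
\min_{C\in\mathcal C(\rho)}\sigma_{\mathcal G}(C-C')&=\max_{G\in\mathcal G}\big(\rho\phi_G-\langle G,C'\rangle\big)\le\max_{G\in\mathcal G}(\rho-\rho')\phi_G\\
&\le(\rho-\rho')\phi_0+d(\rho)+d(\rho').
\end{aligned} \tag{10}
$$

Take $(\rho,\rho')=(\nu,\mu)$. Definition 4 and the optimality of $C^\dagger$ yield

$$\psi(C^\dagger)-\inf_{C\in\mathcal C(\mu)}\psi(C)\le(\nu-\mu)\phi_0+d(\nu). \tag{11}$$

Let $\mu_t$ be the empirical measure of $x_1,\dots,x_t$, and let $M^t=\frac1t\sum_{s\le t}\hat\eta(x_s)a_s(x_1,\dots,x_t)^\top$. Taking $(\rho,\rho')=(\mu_t,\nu)$ in (10) yields

$$\sigma_{\mathcal G}(M^t-C^\dagger)\le(\mu_t-\nu)\phi_0+d(\mu_t)+d(\nu). \tag{12}$$

*Step 2: two martingales.* Condition on $\nu$ and $C^\dagger$, and let

$$\xi_t(G)=\hat\eta(x_t)^\top G\,g^t(x_t)-\phi_0(x_t).$$

This is 1-Lipschitz in $G$. We claim that $0\le\xi_t(G_0)\le2R$. The lower bound is immediate. For the upper bound, suppose that $g^t(x_t)$ put positive mass on a label $y$ with $(G_0^\top\hat\eta(x_t))_y>\phi_0(x_t)+2R$. Moving that mass to a label attaining $\phi_0(x_t)$ would decrease $\langle G,M^t\rangle$ by at least a fixed positive amount for every $G\in\mathcal G$. This contradicts optimality in line 4 of the algorithm.

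Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$. Since $x_t$ is independent of $g^t$,

$$\mathbf E[\xi_t(G)\mid\mathcal F_{t-1}]=\langle G,C^{\hat D}[g^t]\rangle-\mu\phi_0 .$$

Let $\mathcal H_t$ be generated by the multiset $\{x_1,\dots,x_t\}$ and the sequence $x_{t+1},\dots,x_k$, so that $\mathcal H_k\subseteq\dots\subseteq\mathcal H_0$. The least-norm minimizer in line 4 is unique, so permuting the list permutes the $a_s$ accordingly. Hence $\xi_t(G)$ is $\mathcal H_{t-1}$-measurable. Given $\mathcal H_t$, the first $t$ points are in uniformly random order, so

$$\mathbf E[\xi_t(G)\mid\mathcal H_t]=\langle G,M^t\rangle-\mu_t\phi_0 .$$

Set $y_t=\xi_t-\mathbf E[\xi_t\mid\mathcal F_{t-1}]$ and $y_t'=\xi_t-\mathbf E[\xi_t\mid\mathcal H_t]$. Both sequences satisfy the hypotheses of Lemma 12, the second when read in reverse order. Subtracting the two conditional means gives

$$\langle G,C^{\hat D}[g^t]-M^t\rangle=y_t'(G)-y_t(G)+(\mu-\mu_t)\phi_0. \tag{13}$$

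*Step 3: conclusion.* By Definition 4 and sublinearity of $\sigma_{\mathcal G}$,

$$\psi(C^{\hat D}[\bar g])-\psi(C^\dagger)\le\sigma_{\mathcal G}\Big(\frac1k\sum_t(C^{\hat D}[g^t]-M^t)\Big)+\frac1k\sum_t\sigma_{\mathcal G}(M^t-C^\dagger).$$

Insert (12) and (13), and add (11). All terms involving $\phi_0$ cancel, which leaves

$$\operatorname{regret}_{\hat D}^\psi[\bar g]\le\sup_G\Big|\frac1k\sum_ty_t(G)\Big|+\sup_G\Big|\frac1k\sum_ty'_t(G)\Big|+2d(\nu)+\frac1k\sum_td(\mu_t).$$

Lemma 12 also applies to $d(\nu)$ and $d(\mu_t)$, because $\phi_G-\phi_0$ is 1-Lipschitz in $G$ and vanishes at $G_0$. Since $\frac1k\sum_{t\le k}t^{-1/2}\le2/\sqrt k$, the right side has $L_q$ norm at most $c(\alpha+(I(\alpha)+R\sqrt q)/\sqrt m)$. Take $q=\log(e/\delta)$. By Markov's inequality, the right side exceeds $e$ times this bound with probability at most $\delta$.

Finally, Lemma 2 gives $\operatorname{regret}_D^\psi[\bar g]\le\operatorname{regret}_{\hat D}^\psi[\bar g]+2L\mathcal E$. ∎

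If $\mathcal G$ lies in a subspace of dimension $d$, the usual volume comparison gives

$$N(\mathcal G,u)\le(3R/u)^d\quad(0<u\le R),\qquad\text{and hence}\qquad I(0)\le cR\sqrt d. \tag{14}$$

**Proof of Theorem 8.** Apply Theorem 7 with $R=2\beta$. For $0<\alpha\le\beta$, Proposition 5 gives

$$I(\alpha)\le c\beta\log n\,\log^2(4\beta/\alpha).$$

The choice $\alpha=\beta\min\{1,(\log n)/\sqrt m\}$ proves the bound with $\log(2+\sqrt m/\log n)$ in place of $\Lambda$.

Alternatively, take $\alpha=0$ and split the integral at $\beta/n$. By (14) with $d=n^2$, the lower part is at most $c\beta\sqrt{\log n}$. The upper part is at most $c\beta\log n\log^2(4n)$. This proves the bound with $\log(2+n)$ in place of $\Lambda$. Use the better of the two choices. ∎

**Proof of Corollary 9.** In each case we apply Theorem 7 with $\alpha=0$, together with (14).

(a) Use the cube $[-L,L]^{n\times n}$, with $R=2L$ and $d=n^2$.

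(b) Let $f(s,s')$ be $s/\max\{s',b\}$ clipped to $[0,1]$. This function is $(1/b)$-Lipschitz in each argument. The measure $f(\langle A,C\rangle,\langle B,C\rangle)$ agrees with $\psi$ on $\mathcal C_D$, so it has the same regret under $D$. It is $\tau$-Lipschitz and has the slope set $\{sA+s'B:|s|,|s'|\le1/b\}$, with $R=2\tau$ and $d=2$.

(c) Truncate each of the $n$ ratios as in (b), with $A_i=2e_ie_i^\top$ and $B_i=e_i\mathbf 1^\top+\mathbf 1e_i^\top$. A slope set is

$$\Big\{\frac1n\sum_i(s_iA_i+s_i'B_i):|s_i|,|s_i'|\le1/b\Big\}.$$

Its matrices have entries bounded by $4/(nb)$. So we may take $L=4/(nb)$, $R=8/(nb)$ and $d=2n$. ∎

### A.4 Proofs for Section 6

The three parts of Theorem 10 use the same family of marginals. For a finite index set $E$, the instance space consists of *queries* $(e,s)\in E\times\{\pm1\}$ and a finite set of *keys*. Let $\gamma=\frac12\min\{1,\sqrt{|E|/m}\}$. For $\theta\in\{\pm1\}^E$, the marginal $\mu_\theta$ gives the query $(e,s)$ mass $(1+\gamma s\theta_e)/(4|E|)$. It spreads the remaining mass $1/2$ uniformly over the keys.

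The function $\eta$ will not depend on $\theta$. Labels therefore carry no information about $\theta$ beyond that in the instances. For an estimate $\hat\theta\in\{\pm1\}^E$, let $H$ be the fraction of coordinates on which it differs from $\theta$.

**Lemma 13 (Assouad's argument; see Tsybakov, 2009).** *For every estimator based on $m$ examples, there is a $\theta$ with $\mathbf P(H\ge1/8)\ge1/7$.*

**Proof of Lemma 13.** If $\theta$ and $\theta'$ differ in one coordinate, then

$$\mathrm{KL}(\mu_\theta^m\,\|\,\mu_{\theta'}^m)=\frac{m\gamma}{2|E|}\log\frac{1+\gamma}{1-\gamma}\le\frac{2m\gamma^2}{|E|}\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\theta$, each coordinate is thus misestimated with probability at least $1/4$. So $\mathbf EH\ge1/4$ for some $\theta$, and the claim follows from $H\le1$. ∎

The next lemma makes our examples monotonic. Let $\mathcal I,\mathcal A\subset[n]$ be disjoint. Suppose that every $\eta(x)$ is supported on $\mathcal I$ and has entries at most $1/2$. For a classifier $h$ that predicts only in $\mathcal A$, let $P[h]$ be the $\mathcal I\times\mathcal A$ block of $C^D[h]$. For $F:\mathbb R^{\mathcal I\times\mathcal A}\to\mathbb R$, define the *$F$-regret* of $h$ as $F(P[h])$ minus its minimum over such classifiers. Fix $a_0\in\mathcal A$. For an arbitrary classifier $h$, let $h'$ replace every prediction outside $\mathcal A$ by $a_0$.

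**Lemma 14 (Enforcing monotonicity).** *Let $F$ be 2-Lipschitz for $|\cdot|_1$ on $\{|P|_1\le3/2\}$, with $F(0)=0$. There is a monotonic 11-Lipschitz measure $\psi$, nonnegative on $\mathcal S$, such that for every marginal the $\psi$-regret of $h$ is at least the $F$-regret of $h'$. If $F$ is 2-smooth, so is $\psi$. If $F$ is affine whenever the row sums are fixed, so is $\psi$.*

**Proof of Lemma 14.** Let $\Pi C$ be obtained from $C$ by keeping the rows in $\mathcal I$ and merging the columns outside $\mathcal A$ into column $a_0$. This linear map does not increase $|\cdot|_1$, and $\Pi C^D[h]=P[h']$. Let $W_{ii}=-3$. For $i\ne j$, let $W_{ij}=3$ if $j\in\mathcal A$ and $W_{ij}=9$ otherwise. Set

$$\psi(C)=5+F(\Pi C)+\langle W,C\rangle .$$

The slopes of $F\circ\Pi$ near $\mathcal S$ are at most 2 in absolute value. So $\psi$ is monotonic, 11-Lipschitz and nonnegative on $\mathcal S$. It inherits smoothness and affineness from $F$.

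Under $W$, predicting $j\in\mathcal A$ at $x$ costs exactly 3, and predicting $j\notin\mathcal A$ costs $9-12\eta_j(x)\ge3$. Hence $\psi(C^D[h])\ge8+F(P[h'])$, with equality when $h=h'$. This gives the regret comparison. ∎

**Proof of Theorem 10.** In each case we construct $F$, and an estimate $\hat\theta$ computed from the classifier alone, such that the $F$-regret is at least $\gamma H/64$. Lemmas 13 and 14 then give regret at least $\gamma/512$ with probability at least $1/7$. Multiplying $\psi$ by $\beta/11$ or $L/11$ finishes the proof. By Lemma 14, we only need to consider classifiers $h$ that predict in $\mathcal A$.

*Setup for (a) and (b).* Let $d\ge1$ be the largest integer with $2d^2+16d+1+2^d\le n$, so that $d\ge c\log n$. Identify $\mathcal A$ with $\{\pm1\}^d$. Let $\mathcal I$ contain one class for each instance and one extra class $0$, and put $\eta(x)=(e_x+e_0)/2$. There will be at most $2d^2+16d$ instances, so these classes fit in $[n]$. For a payoff function with $|Q|\le9/8$, define

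$$F(P)=-\sum_{x\text{ query}}\ \sum_{r\text{ key}}\ \sum_{a,b\in\mathcal A}Q(x,a,r,b)\,P_{xa}P_{rb}.$$

This function is 2-smooth and satisfies the hypotheses of Lemma 14. Since $P[h]_{xa}=\mu_\theta(x)h_a(x)/2$, we have $F(P[h])=-\mathbf EQ/16$. In this expectation, $x$ follows $\mu_\theta$ conditioned on being a query and $a\sim h(x)$. Independently, $r$ is a uniform key and $b\sim h(r)$.

*(a)* Take $E=[d]$, a single key $r$, and $Q((i,s),a,r,b)=sb_i$. The payoff does not depend on $a$, so $F$ is affine when the row sums are fixed. Thus $\psi$ is affine on every $\mathcal C_D$.

Let $v_i=\mathbf Eb_i$ and $\hat\theta_i=\operatorname{sign}v_i$, with $\operatorname{sign}0=1$. Then

$$\mathbf EQ=\frac\gamma d\sum_i\theta_iv_i\le\gamma(1-H),$$

whereas $b=\theta$ achieves $\gamma$. The $F$-regret is at least $\gamma H/16$, and $|E|\ge c\log n$.

*(b)* Choose a code $\chi:\{\pm1\}^d\to\{\pm1\}^{16d}$ whose words pairwise differ in at least $4d$ positions. Such a code exists: for independent uniform words, each of the fewer than $4^d$ pairs fails with probability at most $e^{-2d}$, by Hoeffding's inequality. Take $E=[d]^2$, keys $r\in[16d]$, and

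$$Q((l,i,s),a,r,b)=\chi_r(a)\,b_l+sa_i/8 .$$

Write $\theta_l=(\theta_{li})_{i\le d}$. Predicting $\theta_l$ at the query $(l,i,s)$ and $(\chi_r(\theta_l))_{l\le d}$ at the key $r$ achieves $\mathbf EQ=1+\gamma/8$.

For any $h$, let

$$f_l(a)=\frac1{16d}\sum_r\chi_r(a)\,\mathbf E_{b\sim h(r)}b_l,$$

and let $\hat\theta_l$ maximize $f_l$. For $a\ne\hat\theta_l$,

$$2f_l(a)\le f_l(a)+f_l(\hat\theta_l)\le\frac{\|\chi(a)+\chi(\hat\theta_l)\|_1}{16d}\le\frac32,$$

so that $f_l(a)+sa_i/8\le7/8$. Also $f_l(\hat\theta_l)\le1$. Hence every prediction $a$ at the query $(l,i,s)$ earns

$$f_l(a)+sa_i/8\le1+s\hat\theta_{li}/8 .$$

Given $(l,i)$, the sign $s$ has mean $\gamma\theta_{li}$. Thus $\mathbf EQ\le1+\gamma(1-2H)/8$. The $F$-regret is at least $\gamma H/64$, and $|E|\ge c\log^2n$.

*(c)* Take $d=\lfloor n/6\rfloor$, $E=[d]^2$, and one key $(l,i,0)$ for each $(l,i)\in E$. Let $\mathcal I$ be the disjoint union of $[d]$ and $[d]\times\{-1,0,1\}$. Let $\mathcal A$ be a separate copy of $[d]\times\{\pm1\}$. Put $\eta(l,i,s)=(e_l+e_{(i,s)})/2$ and

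$$F(P)=-\sum_{l,i}\Big|\sum_{b=\pm1}\big(P_{(i,1),(l,b)}-P_{(i,-1),(l,b)}+bP_{(i,0),(l,b)}\big)\Big|+2\sum_{l\ne l'}\sum_{b=\pm1}P_{l,(l',b)} .$$

Each entry of $P$ occurs at most once, so $F$ is 2-Lipschitz.

Suppose that the instance $(l,i,s)$ and a prediction $(l',b)$ with $l'\ne l$ have joint probability $q$. Changing this prediction to $(l,b)$ lowers the second term of $F$ by $q$ and raises the first by at most $q$. So we may assume that $h$ always predicts the first coordinate of its instance.

Let $v_{li}\in[-1,1]$ be the mean of $b$ at the key $(l,i,0)$, and let $\hat\theta_{li}=\operatorname{sign}v_{li}$. Then

$$F(P[h])=-\frac1{4d^2}\sum_{l,i}|\gamma\theta_{li}+v_{li}| .$$

Each absolute value is at most $1+\gamma$, with equality when $v=\theta$. It is at most 1 when $\hat\theta_{li}\ne\theta_{li}$. The $F$-regret is at least $\gamma H/4$, and $|E|\ge cn^2$. ∎

**Proof of Proposition 11.** Let $\kappa=\|T^{-1}\|_1$. There is a nonzero vector $v$ with zero sum and $\|Tv\|_1\le4\|v\|_1/\kappa$. If $\kappa\le2$, any nonzero vector with zero sum works. Otherwise, choose $i$ with $\|T^{-1}e_i\|_1=\kappa$ and take $v=T^{-1}e_i-e_1$. Then $\|v\|_1\ge\kappa/2$ and $\|Tv\|_1\le2$.

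Normalize so that $\|v\|_1=1$, and let $\eta^0=(|v_y|)_y$ and $\gamma=\min\{1,\kappa\epsilon/4\}$. Let $\mu$ be uniform on $2m$ points, and let $\eta(x)=\eta^0+\gamma\theta_xv$ with independent uniform signs $\theta_x$. The CPE $\check\eta\equiv T\eta^0$ has error $\gamma\|Tv\|_1\le\epsilon$.

Use the linear measure that charges $L$ for predicting $j$ on class $y$ when $\operatorname{sign}v_j\ne\operatorname{sign}v_y$. A prediction $j$ at $x$ with $\operatorname{sign}v_j\ne\theta_x$ has excess cost $L\gamma$. At least half of the points are unobserved, and at each of them this event has probability $1/2$. So the expected regret is at least $L\gamma/4$ on average over $\theta$, and hence for some $\theta$. ∎
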